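\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fat}{\mathcal{F}^{\mathrm{atlas}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Entropy and Risk Bounds\\ for Compositional Function Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hammond (2026) bounds the metric entropy of compositions $g(Ax+\Delta h(x))$ by a parametric term, an intrinsic term, and an ambient term weighted by the size of $\Delta h$. For data near a manifold, this yields a risk bound whose ambient part is controlled by curvature. We give a simpler, self-contained proof of both stages, with the same hypotheses and rates. For the entropy, we round function values and count integer arrays, quoting no entropy estimate. For the geometry, we invert one compactly supported perturbation of the identity and count charts by packing flat cylinders. This removes the normal frame, both Whitney extensions, and all integration over the manifold. One exponential moment then gives the risk bound. As a separate addition, we derive the error floors of the same paper from a single translation.
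\end{abstract}

\section{Introduction}

A function of $d$ variables is easier to learn if it depends on them through $k\ll d$ nearly linear features. Hammond \cite{H} quantifies this for the model
\[
f(x)=g(Ax+\Delta h(x)),\qquad A\in\R^{k\times d},
\]
in which the correction $\Delta h$ has Sobolev norm at most $\eps$. The main result there has two stages: a covering bound \cite[Theorem 1]{H}, and the excess-risk bound that it yields on a tube around a manifold \cite[Theorem 2]{H}. We ask:

\begin{quote}
\emph{How little machinery is needed to get from curvature to excess risk?}
\end{quote}

The main observation concerns the correction. If $(u,\psi(u))$ is the point of a graph nearest to $(z,w)$, then
\begin{equation}\label{eq:normal}
z=u+D\psi(u)^{\top}\bigl(\psi(u)-w\bigr).
\end{equation}
The last term is explicit, and its size is proportional to the curvature. We cut it off \emph{before} solving for $u$. The solution $u-z$ is then defined on all of $\R^d$ and has compact support. It is already the correction we want, and nothing remains to be extended.

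\paragraph{Why this matters.}
The risk bound depends on tracking curvature and chart radius through every step. With explicit formulas for both $\Delta h$ and $g$, that dependence can be read off directly.

\paragraph{Contributions.}
We keep the plan of \cite{H} and replace its substantial steps.
\begin{itemize}
\item \emph{Entropy.} The difficulty of the covering bound lies in the Birman--Solomyak estimate for Sobolev balls, which \cite{H} quotes. We prove it by one rounding and one product formula, without adaptive partitions, wavelets, or finite-dimensional entropy numbers.
\item \emph{Factorization.} Equation \eqref{eq:normal} replaces the Gram--Schmidt frame, the tube coordinates and the Whitney extension of the correction. A Taylor polynomial replaces the Whitney extension of $g$.
\item \emph{Chart count.} One inner product replaces the volumes of patches and the Jacobian of the normal exponential map.
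\item \emph{Risk.} One use of Markov's inequality replaces two-sided Bernstein concentration and the comparison of empirical with population excess losses.
\item \emph{Error floors.} One translation replaces the disintegration, shear and mass-accounting arguments for \cite[Theorems 3 and 5]{H}. The main proof does not use this part.
\end{itemize}

\paragraph{Relation to prior work.}
The statements are Hammond's, and we know of no other proof of them. From \cite{H} we also take the Lipschitz splitting of a composition, the rescaling of a chart, the choice and patching of charts, and the adversarial target of Section \ref{sec:floor}. No result of \cite{H} is assumed. Section \ref{sec:related} credits the classical devices that we use.

\section{Compositional classes and entropy by rounding}

\begin{assumption}[Domain and smoothness]\label{as:dom}
The inputs lie in $\X\subset\{x\in\R^d:|x|\le R\}$. Outer functions are defined on a fixed ball $\Omega\subset\R^k$. The smoothness indices satisfy $s_h>d/2$ and $s_g>k/2+1$.
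\end{assumption}

\begin{definition}[Compositional class]
The class $\F_{B_A,B_g,\eps}$ consists of the functions $g\circ h$ on $\X$, where $h(x)=Ax+\Delta h(x)$ maps $\X$ into $\Omega$ and
\[
\norm{A}_F\le B_A,\qquad \norm{\Delta h}_{W^{s_h,2}(\R^d)}\le\eps,\qquad \norm{g}_{W^{s_g,2}(\Omega)}\le B_g .
\]
\end{definition}

In \cite{H} the feature domain contains all feature values, so the condition $h(\X)\subset\Omega$ is automatic there. As in \cite{H}, constants $c,C$ and those in $\lesssim$ may depend on $d,k,s_h,s_g,R$ and this domain. We write $N$ for covering numbers and $\log_+=\max(\log,0)$. The positive part keeps the next bound meaningful for large $\delta$.

\begin{theorem}[Covering bound]\label{thm:cover}
Under Assumption \ref{as:dom}, for every $\delta>0$,
\[
\log N(\delta,\F_{B_A,B_g,\eps},\norm{\cdot}_\infty)\lesssim
kd\log_+\frac{CB_AB_g}{\delta}+\Bigl(\frac{B_g\eps}{\delta}\Bigr)^{d/s_h}+\Bigl(\frac{B_g}{\delta}\Bigr)^{k/s_g}.
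\]
The same bound therefore holds in every empirical $L^2$ norm.
\end{theorem}

\begin{proof}[Proof outline; details in Appendix \ref{app:cover}]
Round the entries of $A$ and the grid values of the dyadic Fourier blocks of $\Delta h$ and $g$. By Parseval's identity, the integers obtained from each function satisfy one quadratic inequality. A generating function counts its solutions.
\end{proof}

\begin{remark}[Rademacher complexity]
The class is bounded by $CB_g$, so Dudley's bound \cite{W} on its Rademacher complexity is $Cn^{-1/2}\int_0^{CB_g}\sqrt{\log N}\,d\delta$. Both exponents in Theorem \ref{thm:cover} are below $2$. The bound is thus at most
$CB_gn^{-1/2}\bigl(\sqrt{kd\log(2+B_A)}+\eps^{d/(2s_h)}+1\bigr)$, which gives the final clause of \cite[Theorem 1]{H}.
\end{remark}

\section{One inversion controls the correction size}

We use the hypotheses of \cite[Corollary 1]{H}, including the convention that $s_h$ and $s_g$ are rounded up to integers in geometric statements.

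\begin{assumption}[Geometry and target]\label{as:geom}
Let $M\subset\R^d$ be a compact $C^{s_h+1}$ submanifold without boundary, of dimension $1\le k<d$, diameter $D$ and reach at least $\rho$. Let $0<r_0\le\rho$ and $0\le\tau\le\min(\rho/2,r_0)$. At each $p\in M$, in orthonormal coordinates centered at $p$, the manifold has a graph chart $\varphi_p(u)=(u,\psi(u))$ on $B(0,r_0)$ with
\[
\psi(0)=0,\qquad D\psi(0)=0,\qquad \norm{D^m\psi}\le\bar\kappa\,r_0^{2-m}\quad(2\le m\le s_h+1).
\]
Here $\bar\kappa r_0\le c_0$ for a small constant $c_0(d,k,s_h)\le1/10$. The tube $M^\tau=\{x:\operatorname{dist}(x,M)\le\tau\}$ lies in $\X$. On it the target is $f^*=f_0\circ\pi$, where $\pi$ is the nearest-point projection and $\norm{f_0\circ\varphi_p}_{C^{s_g}}\le B_g$ for each chart used.
\end{assumption}

We take $\Omega$ large enough to contain $B(0,2R)$. The only theorem about reach that we need is Federer's inequality \cite[Theorem 4.18]{F}: if $p,q\in M$ and $v$ is normal to $M$ at $p$, then
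\begin{equation}\label{eq:fed}
|\ip{v}{q-p}|\le\frac{|v|\,|q-p|^2}{2\rho}.
\end{equation}
When $|q-p|=D$, the vector $v=q-p$ is normal at $p$. Hence $r_0\le\rho\le D/2\le R$. Put
\[
T_p=\bigl\{x\in M^\tau:\pi(x)\in\varphi_p(B(0,r_0/2))\bigr\}.
\]

\begin{proposition}[Local factorization]\label{prop:local}
Under Assumption \ref{as:geom}, $f^*$ agrees on $T_p$ with a member of $\F_{\sqrt k,\,CB_g,\,\eps_0}$, where
\[
\eps_0=C\bar\kappa\,r_0^{d/2}\max\bigl(r_0^{2-s_h},r_0^2\bigr).
\]
\end{proposition}

\begin{proof}[Proof outline; details in Appendix \ref{app:local}]
Let $E(u,w)$ be the last term of \eqref{eq:normal} times a cutoff. The map $\Phi=\mathrm{id}+(E,0)$ is a diffeomorphism of $\R^d$, and we take $\Delta h=-E\circ\Phi^{-1}$. To obtain $g$, cut off the Taylor remainder of $f_0\circ\varphi_p$.
\end{proof}

\subsection{From a single chart to the whole tube}

Let $p_1,\dots,p_J$ be a maximal subset of $M$ with pairwise distances at least $r_0/4$.

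\begin{definition}[Atlas class]
Fix measurable weights $\omega_j\ge0$ on $M^\tau$ that sum to one, with $\omega_j=0$ outside $T_{p_j}$. Set
\[
\Fat=\Bigl\{\sum_{j=1}^J\omega_jf_j:\ f_j\in\F_{\sqrt k,\,CB_g,\,\eps}\Bigr\}.
\]
\end{definition}

Such weights exist because the sets $T_{p_j}$ cover $M^\tau$, as we show next. The smooth partitions of unity in \cite{H} are a special case.

\begin{corollary}[Atlas bounds]\label{cor:atlas}
The sets $T_{p_j}$ cover $M^\tau$, and $J\le C(d,k)(D/r_0)^k(D/\rho)^{d-k}$. If $\eps\ge\eps_0$, then $f^*\in\Fat$. For all $\eps$ and $\delta$,
\[
\log N(\delta,\Fat,\norm{\cdot}_\infty)\le J\log N(\delta,\F_{\sqrt k,\,CB_g,\,\eps},\norm{\cdot}_\infty).
\]
\end{corollary}

\begin{proof}
\emph{Covering.} We argue as in \cite{H}. Each $q\in M$ is within $r_0/4$ of a center $p$. Write $q=(u,w)$ in the coordinates at $p$ and put $v=w-\psi(u)$, so that $|u|\le r_0/4$ and $|v|\le r_0/2$. The vector $\tilde v=(-D\psi(u)^\top v,v)$ is normal at $\varphi_p(u)$, and $|\tilde v|\le2|v|\le\rho$. By \eqref{eq:fed},
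\[
|v|^2=\ip{\tilde v}{q-\varphi_p(u)}\le|v|^2/2 .
\]
Thus $v=0$ and $q=\varphi_p(u)$.

\emph{Counting.} To each center $p$ attach the flat cylinder of points $p+a+v$, with $a$ tangent and $v$ normal at $p$, $|a|<r_0/16$ and $|v|<\rho/2$. Suppose that the cylinders at distinct centers $p,p'$ meet. Then $e=p'-p$ has the form $a-a'+v-v'$, and \eqref{eq:fed} gives
\[
|e|^2=\ip{e}{a-a'}+\ip{e}{v-v'}<\frac{r_0}{8}|e|+\frac12|e|^2 .
\]
So $|e|<r_0/4$, a contradiction. The cylinders are therefore disjoint. They lie in a ball of radius $2D$, whence $Jr_0^k\rho^{d-k}\le C(d,k)D^d$.

\emph{Patching.} The functions $f_j$ of Proposition \ref{prop:local} satisfy $\sum_j\omega_jf_j=f^*$. Moving each $f_j$ by at most $\delta$ moves $\sum_j\omega_jf_j$ by at most $\delta$, which gives the entropy bound.
\end{proof}

\section{From the atlas to excess risk}

\paragraph{Setting.}
Let $(x_i,y_i)$, $1\le i\le n$, be i.i.d., with $n\ge2$, $x\sim P$ on $M^\tau$, $\E[y\mid x]=f^*(x)$ and $|y|\le b$. Take any $\eps$ for which $f^*\in\Fat$. By Corollary \ref{cor:atlas}, $\eps=\eps_0$ qualifies. As in \cite{H}, assume that the members of $\Fat$ are bounded by $b$. Let $G_\delta\subset\Fat$ be a smallest sup-norm $\delta$-net, and let $\hat f$ minimize $\sum_i(f(x_i)-y_i)^2$ over $G_\delta$.

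\begin{theorem}[Excess risk]\label{thm:risk}
For $\delta>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{equation}\label{eq:oracle}
\norm{\hat f-f^*}_{L^2(P)}^2\le3\delta^2+\frac{128b^2}{n}\Bigl(\log N(\delta/2,\Fat,\norm{\cdot}_\infty)+\log\frac1\eta\Bigr).
\end{equation}
For a suitable $\delta$, with constants that also depend on $b$ and $B_g$, this gives
\begin{equation}\label{eq:risk}
\norm{\hat f-f^*}_{L^2(P)}^2\lesssim\frac{Jkd\log n+\log(2/\eta)}{n}
+\Bigl(\frac Jn\Bigr)^{\frac{2s_g}{2s_g+k}}
+\eps^{\frac{2d}{2s_h+d}}\Bigl(\frac Jn\Bigr)^{\frac{2s_h}{2s_h+d}} .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:risk}. It bounds the probability that a given net point fits the sample at least as well as the net point nearest to $f^*$. Substituting Corollary \ref{cor:atlas} into \eqref{eq:risk} recovers \cite[Corollary 2]{H}:

\begin{corollary}[Rates in terms of curvature]
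For $r_0\le1$, the bound \eqref{eq:risk} holds with $\eps=C\bar\kappa r_0^{d/2+2-s_h}$ and with $(D/r_0)^k(D/\rho)^{d-k}$ in place of $J$. Its last term is then proportional to $\bar\kappa^{2d/(2s_h+d)}$.
\end{corollary}

\section{An error floor from one translation}\label{sec:floor}

\paragraph{Setting.}
In this section $M\subset\R^{k+1}$ is the sphere of radius $R=1/\kappa$ about the origin, and $\pi(x)=Rx/|x|$. Let $U$ be the closed geodesic ball of radius $r_0/2$ about $p\in M$, where $\kappa r_0\le1/10$. For $0<\tau\le r_0$ put
\[
T=\bigl\{x:\ \bigl||x|-R\bigr|\le\tau,\ \pi(x)\in U\bigr\},
\]
and let $P$ have density at least $1/(c_P|T|)$ on $T$. Given $A\in\R^{k\times(k+1)}$, choose a unit vector $w\in\ker A$ with $\ip wp\ge0$. Let $d_q$ be the geodesic distance from $q=Rw$, put $d_0=d_q(p)$, and define
\[
f_q=\frac{d_q^2-d_0^2}{2\max(d_0,r_0)}\circ\pi .
\]

\begin{theorem}[Error floors]\label{thm:floor}
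Let $F(x)=g(Ax+\Delta h(x))$, with $|\Delta h|\le\eps_\infty$ on $T$ and $\operatorname{Lip}(g)\le L_g$. Let $f$ be $f_q$ or, when $k=1$, the arclength coordinate of $\pi(x)$. Then
\[
\E_P[(F-f)^2]\ge c\,(\kappa r_0\tau-CL_g\eps_\infty)_+^2,
\]
where $c,C$ depend only on $k$ and $c_P$. Moreover, in normal coordinates at $p$ we have $\norm{f_q}_{C^{s_g}(U)}\le C(k,s_g)(r_0+r_0^{1-s_g})$.
\end{theorem}

The proof is in Appendix \ref{app:floor}. The two choices of $f$ give Theorems 5 and 3 of \cite{H}, respectively. Their Sobolev forms follow from the embeddings $L_g\lesssim B_g$ and $\eps_\infty\lesssim\eps$.

\section{Related work}\label{sec:related}

\paragraph{Entropy of Sobolev balls.}
The estimate in Lemma \ref{lem:sob} below is due to Birman and Solomyak \cite{BS}, who used adaptive piecewise polynomial approximation. Later proofs reduce to entropy numbers of finite-dimensional balls \cite{ET,KV}, or encode wavelet coefficients \cite{BM,CDDD}. Those methods treat many more spaces than ours. Multiscale quantization comes from this literature. Counting lattice points by a theta function is also classical \cite{MO}. In the Hilbert case it handles all scales at once.

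\paragraph{Projections and reach.}
The smoothness of nearest-point projections is well known; see \cite{DH,LS}. Equation \eqref{eq:normal} is the usual first-order condition. Cutting off a nonlinearity to obtain a global diffeomorphism is familiar from proofs of the Hartman--Grobman theorem. A volume bound with the same dependence on $D/\rho$ as the chart count appears in \cite[Proposition B.5]{AK}.

\paragraph{Regression on tubes and fast rates.}
Targets of the form $f_0\circ\pi$ are studied for network approximation in \cite{CK}, and regression with inputs filling a tube is studied in \cite{WM}. Deriving fast rates from an exponential moment of a loss difference is standard; see \cite{EGMRW}.

\section{Conclusion}

The route from curvature to risk needs one lattice-point count, one inversion, one packing and one exponential moment. Curvature enters the correction only through the size of the last term in \eqref{eq:normal}, which explains why the correction radius is linear in $\bar\kappa$.

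\section*{Limitations}

The rates and the estimator are those of \cite{H}. In particular, the atlas is given and the search over the net is not efficient. We do not reprove side results of \cite{H} that the theorems above do not need, such as the overlap bound for the atlas.

\appendix

\section{Details for Theorem \ref{thm:cover}}\label{app:cover}

We use three textbook facts. A $W^{s,2}$ function on a ball in $\R^m$ has an extension of comparable norm supported in the doubled ball. If $s>m/2+1$, its Lipschitz constant is at most $C$ times its norm. Finally, a trigonometric polynomial $Q$ of degree at most $\nu$ in each variable satisfies $\norm{\partial_iQ}_\infty\le\nu\norm{Q}_\infty$ (Bernstein's derivative inequality).

\begin{lemma}[Rounding a Sobolev ball]\label{lem:sob}
Let $s>m/2$, and fix a ball in $\R^m$. For every $\delta>0$, the functions on it with $\norm{f}_{W^{s,2}}\le B$ can be divided into at most $\exp(C(B/\delta)^{m/s})$ cells of sup-norm diameter at most $\delta$.
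\end{lemma}

\begin{proof}
After extending, dilating and normalizing, it suffices to treat real $2\pi$-periodic functions
\[
f=\sum_{\nu=1,2,4,\dots}f_\nu,\qquad \sum_\nu\nu^{2s}\norm{f_\nu}_2^2\le1 .
\]
Here $f_1$ is constant, $f_\nu$ has frequencies $\nu/2\le|\xi|_\infty<\nu$ for $\nu\ge2$, and the torus has mass one. The series converges uniformly because $s>m/2$.

Let $\Gamma_\nu$ be the regular grid with $(8m\nu)^m$ points. The mean of $f_\nu^2$ over $\Gamma_\nu$ is $\norm{f_\nu}_2^2$. If $Q$ has degree at most $\nu$, moving to the nearest grid point changes it by at most $(\pi/8)\norm{Q}_\infty$. Hence $\norm{Q}_\infty\le2\max_{\Gamma_\nu}|Q|$.

\emph{Round.} Fix $L\in2^{\Z}$, and put
\[
\alpha=(2s-m)/4>0,\qquad t_\nu=L^{-s}\min(\nu/L,L/\nu)^\alpha .
\]
For $x\in\Gamma_\nu$, round $f_\nu(x)/t_\nu$ toward zero to an integer $q_{\nu,x}$. Two functions with the same array $q$ differ everywhere by at most $4\sum_\nu t_\nu\le C_1L^{-s}$.

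\emph{Count.} Since $t_\nu|q_{\nu,x}|\le|f_\nu(x)|$, the norm bound gives
\[
\sum_{\nu,x}a(\nu/L)\,q_{\nu,x}^2\le(8mL)^m,\qquad\text{where } a(\lambda)=\min(\lambda^{2\alpha},\lambda^{6\alpha}).
\]
Every array that occurs therefore has weight $\prod_{\nu,x}\exp(-a(\nu/L)q_{\nu,x}^2)\ge\exp(-(8mL)^m)$. The total weight of all integer arrays factors over the entries, and $\sum_{q\in\Z}e^{-aq^2}\le\sum_{q\in\Z}e^{-a|q|}=\coth(a/2)$. Consequently
\[
\log\#\{\text{arrays that occur}\}\le(8mL)^m\Bigl(1+\sum_{\lambda\in2^{\Z}}\lambda^m\log\coth\frac{a(\lambda)}2\Bigr)=CL^m .
\]
The series converges, since its terms are $O(\lambda^m\log(1/\lambda))$ as $\lambda\to0$ and $O(\lambda^me^{-\lambda^{2\alpha}})$ as $\lambda\to\infty$. Take the least $L$ with $C_1L^{-s}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Two members of the class differ on $\X$ by at most
\[
CB_g\bigl(R\norm{A-A'}_F+\norm{\Delta h-\Delta h'}_{L^\infty(\X)}\bigr)+\norm{g-g'}_{L^\infty(\Omega)} .
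\]
Put $t=c\delta/B_g$. Rounding the entries of $A$ toward zero to multiples of $t$ gives at most $\max(1,3B_A/t)^{kd}$ cells. Apply Lemma \ref{lem:sob} to each coordinate of $\Delta h$ with diameter $t$, and to $g$ with diameter $\delta/2$. For small $c$, members that share all their cells are within $\delta$ of each other. Multiplying the numbers of cells proves the theorem.
\end{proof}

\section{Details for Proposition \ref{prop:local}}\label{app:local}

\paragraph{Step 1: cut off and invert.}
Use the coordinates at $p$, and let $A$ be the matrix of the projection onto the $k$ tangent coordinates, so that $\norm{A}_F=\sqrt k$. Rescale lengths to make $r_0=1$. Then $\tau\le1$, and the derivatives of $\psi$ of orders $0,\dots,s_h+1$ are bounded by $\theta$, the original value of $\bar\kappa r_0$.

Fix a smooth $\chi$ that equals $1$ on $\{|u|\le\frac12,|w|\le\frac54\}$ and has compact support in $\{|u|<1,|w|<\frac32\}\subset B(0,2)$. On $\R^k\times\R^{d-k}$ define
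\[
E(u,w)=\chi(u,w)\,D\psi(u)^\top\bigl(\psi(u)-w\bigr),\qquad \Phi=\mathrm{id}+(E,0).
\]
By the product rule, $\norm{E}_{C^{s_h}}\le C\theta$. We choose $c_0$ so that this is at most $\frac12$. For each $x$, the map $y\mapsto x-(E(y),0)$ is then a contraction, so $\Phi$ is a bijection of $\R^d$. Its inverse is $C^{s_h}$ by the inverse function theorem, and
\[
D(\Phi^{-1})=(D\Phi)^{-1}\circ\Phi^{-1},\qquad \norm{(D\Phi)^{-1}}\le2 .
\]
Differentiating this identity bounds the derivatives of $\Phi^{-1}$ of orders $1,\dots,s_h$ by $C$, one order at a time. By the chain rule,
\[
\Delta h:=-E\circ\Phi^{-1}\quad\text{satisfies}\quad\norm{\Delta h}_{C^{s_h}}\le C\theta,\qquad|\Delta h|\le\tfrac12 .
\]
It vanishes outside $B(0,2)$, where $E=0$ and $\Phi$ is the identity.

\paragraph{Step 2: identify the feature.}
Let $x=(z,w)\in T_p$ and $\pi(x)=\varphi_p(u)$. Then $|u|<\frac12$ and $|w|\le\theta+\tau\le\frac54$, so $\chi(u,w)=1$. Since $u$ minimizes $|z-u|^2+|w-\psi(u)|^2$, equation \eqref{eq:normal} holds. It says that $\Phi(u,w)=x$, and hence $z+\Delta h(x)=u$.

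Back in the original position and units, we have
\[
Ax+\Delta h(x)=Ap+\varphi_p^{-1}(\pi(x))\quad\text{on }T_p,\qquad
\norm{D^m\Delta h}_\infty\le C\bar\kappa r_0^{2-m}\quad(0\le m\le s_h).
\]
The support of $\Delta h$ has volume at most $Cr_0^d$, so $\norm{\Delta h}_{W^{s_h,2}}\le\eps_0$. Also $|Ax+\Delta h(x)|\le R+r_0/2<2R$ on $\X$, so the features lie in $\Omega$.

\paragraph{Step 3: the outer function.}
Let $G=f_0\circ\varphi_p$, and let $Q$ be its Taylor polynomial of degree $s_g-1$ at $0$. Fix a smooth $\zeta$ that equals $1$ on $B(0,\frac12)$ and has compact support in $B(0,1)$. Set
\[
g(Ap+u)=Q(u)+\zeta(u/r_0)\,(G-Q)(u),\qquad u\in\R^k .
\]
Taylor's theorem gives $\norm{D^m(G-Q)}\le CB_gr_0^{s_g-m}$ on $B(0,r_0)$ for $m\le s_g$. By the product rule, the second summand obeys the same bounds. Since $r_0\le R$, $|Ap|\le R$, and the coefficients of $Q$ are at most $B_g$, we obtain $\norm{g}_{W^{s_g,2}(\Omega)}\le CB_g$ with $C$ independent of $r_0$. Finally, $g(Ap+u)=G(u)$ for $|u|<r_0/2$. Step 2 now gives $g(Ax+\Delta h(x))=f^*(x)$ on $T_p$.\hfill$\square$

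\section{Details for Theorem \ref{thm:risk}}\label{app:risk}

Choose $f^\circ\in G_\delta$ with $\norm{f^\circ-f^*}_\infty\le\delta$. For $f\in G_\delta$ put $e_f=\norm{f-f^*}_{L^2(P)}^2$ and $Z=(f(x)-y)^2-(f^\circ(x)-y)^2$. Then
\[
|Z|\le4b^2,\qquad \E Z\ge e_f-\delta^2,\qquad \E Z^2\le16b^2\norm{f-f^\circ}_{L^2(P)}^2\le32b^2(e_f+\delta^2).
\]
Take $\lambda=1/(64b^2)$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\E e^{-\lambda Z}\le1-\lambda(e_f-3\delta^2)/2$. If $\hat f=f$, then $\sum_iZ_i\le0$. By Markov's inequality,
\[
\Pr(\hat f=f)\le(\E e^{-\lambda Z})^n\le\exp\Bigl(-\frac{n(e_f-3\delta^2)}{128b^2}\Bigr).
\]
Summed over those $f$ with $e_f>3\delta^2+128b^2\log(|G_\delta|/\eta)/n$, these probabilities total at most $\eta$. Choosing a class member in each ball of a minimal $\delta/2$-cover shows that $|G_\delta|\le N(\delta/2,\Fat,\norm{\cdot}_\infty)$. This proves \eqref{eq:oracle}.

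By Theorem \ref{thm:cover} and Corollary \ref{cor:atlas}, the entropy term of \eqref{eq:oracle} is at most a constant times
\[
\frac Jn\Bigl(kd\log_+\frac C\delta+\delta^{-k/s_g}+(\eps/\delta)^{d/s_h}\Bigr).
\]
Each of these three terms is $O(\delta^2)$ when
\[
\delta^2=\frac{Jkd\log n}{n}+\Bigl(\frac Jn\Bigr)^{\frac{2s_g}{2s_g+k}}+\eps^{\frac{2d}{2s_h+d}}\Bigl(\frac Jn\Bigr)^{\frac{2s_h}{2s_h+d}},
\]
because $\delta^2$ is at least the corresponding summand. This proves \eqref{eq:risk}.\hfill$\square$

\section{Details for Theorem \ref{thm:floor}}\label{app:floor}

Since $d_0\le\pi R/2$, there is a point $p'\in M$ at geodesic distance $r_0/4$ from $p$ with $d_q(p')=d_0+r_0/4$. Let $V\subset U$ be the closed geodesic ball of radius $r_0/8$ about $p'$. On $V$ we have $d_0+r_0/8\le d_q\le d_0+3r_0/8$, and so
\[
\sin(\kappa d_q)\ge\kappa r_0/16,\qquad d_q\ge\max(d_0,r_0)/8 .
\]
Let $S$ consist of the points $x$ with $\bigl||x|-R\bigr|\le\tau/2$ and with $\pi(x)$ within geodesic distance $r_0/16$ of $p'$. Polar coordinates give $|S|\ge c(k)|T|$.

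Move $x\in S$ at unit speed in the direction $w$ for time $t=\tau/32$. Its norm stays within $\tau\le R/10$ of $R$, and its projection has speed at most $2$. So the point stays in $T$, and its projection stays in $V$. Differentiating $\cos(\kappa d_q(\pi(x)))=\ip xw/|x|$ gives, along this path,
\[
\partial_w(d_q\circ\pi)=-\frac{R}{|x|}\sin(\kappa d_q)\le-\frac{\kappa r_0}{32}.
\]
On $V$, the derivative of $f_q$ with respect to $d_q$ is at least $1/8$. When $k=1$, arclength on $V$ is $\pm d_q$ plus a constant. In both cases
\[
|f(x+tw)-f(x)|\ge\gamma:=2^{-13}\kappa r_0\tau\qquad(x\in S).
\]
On the other hand, $Aw=0$ gives $|F(x+tw)-F(x)|\le2L_g\eps_\infty$. The error $e=F-f$ therefore satisfies $e(x)^2+e(x+tw)^2\ge\frac12(\gamma-2L_g\eps_\infty)_+^2$ on $S$. Integrating over $S$ yields
\[
\E_P[e^2]\ge\frac{|S|}{4c_P|T|}\,(\gamma-2L_g\eps_\infty)_+^2 .
\]

For the norm bound, note that $f_q(p)=0$ and $|\nabla_Mf_q|\le3/2$ on $U$. Squared distance on the unit sphere is smooth away from antipodal pairs, and $\kappa d_q\le\pi/2+1/20$ on $U$. By compactness and scaling, the derivatives of $f_q$ of order $m\ge2$ in normal coordinates are at most $CR^{2-m}/r_0$. Thus each derivative of order $0\le m\le s_g$ is at most $Cr_0^{1-m}\le C(r_0+r_0^{1-s_g})$.\hfill$\square$

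\end{document}
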